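# A Strongly Convergent Algorithm for the Split Problem with Lipschitzian Pseudocontractions That Adapts to the Singular Values of the Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split common fixed point problem for two $L$-Lipschitzian pseudocontractions $S,T$ on Hilbert spaces and a linear operator $A$ with $\|A\|\le1$. A solution is assumed to exist within distance $R$ of the starting point. We give an algorithm that converges strongly to the nearest solution. For $t=(1+L)R/\varepsilon\ge1$, it makes both fixed point residuals at most $\varepsilon$ with $O(t^2)$ evaluations of $S,T$ and only $O(1+\min_{k\ge0}\{k+t\,s_{k+1}(A)\})$ applications of $A,A^*$. The singular values $s_j(A)$ need not be known. If $t$ is also unknown, $O(\log 2t)$ further applications suffice. For every prescribed bound on the singular values, the first count of applications has the optimal worst-case order among deterministic methods on $\ell^2$. For Lipschitzian directed operators the corresponding statement is false.

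## 1. Introduction

Many inverse problems constrain both an unknown vector and its image under a linear map. Throughout, $\mathbb H_1,\mathbb H_2$ are real Hilbert spaces and $A:\mathbb H_1\to\mathbb H_2$ is a bounded linear operator. The basic model is due to Censor and Elfving [1].

**Problem 1** (split feasibility). Given closed convex sets $C\subset\mathbb H_1$ and $Q\subset\mathbb H_2$, find $x\in C$ with $Ax\in Q$.

The standard method for this problem is Byrne's iteration [2],
$$x_{n+1}=\operatorname{proj}_C\big(x_n-\varpi A^*(I-\operatorname{proj}_Q)Ax_n\big).\tag{1}$$
Censor and Segal [3] allowed the two sets to be given only as fixed point sets.

**Problem 2** (split common fixed point). Given $S:\mathbb H_1\to\mathbb H_1$ and $T:\mathbb H_2\to\mathbb H_2$, find a point of
$$\Gamma=\{x\in\operatorname{Fix}(S):Ax\in\operatorname{Fix}(T)\}.\tag{2}$$

They treated directed operators, and Moudafi [4] treated demicontractive ones. For Lipschitzian pseudocontractions, Yao, Rafiq, Kang, and Zhu [5] used the shrinking projection method of [6]. Starting from $C_1=\mathbb H_1$ and $x_1=u$, they set
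$$\begin{aligned}
z_n&=x_n+\varpi\tau A^*\big[T((1-\sigma)I+\sigma T)-I\big]Ax_n,\\
y_n&=(1-\varrho)z_n+\varrho S((1-\varsigma)z_n+\varsigma Sz_n),\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=\operatorname{proj}_{C_{n+1}}(u).
\end{aligned}\tag{3}$$
Their Theorem 9 gives strong convergence to $\operatorname{proj}_\Gamma(u)$ when $\Gamma\ne\emptyset$ and the parameters are suitably small in terms of $\|A\|$ and the Lipschitz constant. Related work covers quasi-pseudocontractions [7], step sizes independent of $\|A\|$ [8], and linear convergence under regularity assumptions [9].

Such methods apply $A$ and $A^*$ in every iteration, and in tomography or treatment planning this is often the expensive operation. We call one application of $A$ or $A^*$ a *product*, and we measure accuracy by
$$\operatorname{res}(x)=\max\{\|x-Sx\|,\ \|Ax-TAx\|\}.\tag{4}$$
Algorithm (3) can need a number of products of order $\varepsilon^{-2}$ to reach $\operatorname{res}\le\varepsilon$, even for a fixed compact $A$ (Remark 12).

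Much better bounds are known for problems with more structure. For Problem 1, Nesterov's acceleration [10] gives $O(1/\varepsilon)$ products. For the equation $Ax=b$, conjugate gradients gain further from the decay of the singular values [11, Chapter 7]. Liu et al. [12] exploit spectral decay in smooth minimization. The closest work is that of Karmarkar, O'Carroll, and Sidford [13], who reduce the number of products for bilinear saddle problems over explicitly given convex sets.

These results do not directly cover Problem 2. Projections onto the fixed point sets are unavailable, and $I-S$ and $I-T$ need not be gradients. It is also not enough to find a zero of $(I-S)+A^*(I-T)A$, because the two terms can be opposite skew operators. This raises the question whether Problem 2, for Lipschitzian pseudocontractions, can be solved with as few products as the equation $Ax=b$ requires in the worst case.

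We show that it can. Under the hypotheses of [5] on $S,T,A,\Gamma$, our algorithm converges strongly to $\operatorname{proj}_\Gamma(u)$ and reaches $\operatorname{res}\le\varepsilon$ with $O(\varepsilon^{-2})$ evaluations of $S$ and $T$. Without being told which case applies, it uses the following numbers of products as $\varepsilon\to0$.

| Assumption on $A$ | Products |
|---|---|
| bounded | $O(1/\varepsilon)$ |
| compact | $o(1/\varepsilon)$ |
| $s_j(A)=O(j^{-\alpha})$, $\alpha>0$ | $O(\varepsilon^{-1/(1+\alpha)})$ |
| $s_j(A)=O(c^j)$, $0<c<1$ | $O(\log(1/\varepsilon))$ |

The general bound is in Theorem 10 and Corollary 11. Theorem 13 gives the matching deterministic lower bound. Theorem 14 shows that pseudocontractivity cannot be replaced by the conditions of [3, 4, 7].

Several ingredients come from earlier work. Removing a direction from the unknown part of a matrix whenever a step fails is the idea of [13]. Counting cheap and expensive operations separately is the principle of sliding [14]. We also use the relative error test of [15] and a step size rule similar to that of [16]. Our evaluation of operators at running averages is related to [17, 18], and the inner solver is from [19].

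## 2. Definitions and Lemmas

Let $\mathbb H$ be a real Hilbert space.

**Definition 3.** An operator $U:\mathbb H\to\mathbb H$ is *$L$-Lipschitzian* if $\|Ux-Uy\|\le L\|x-y\|$ for all $x,y$. It is *monotone* if $\langle Ux-Uy,x-y\rangle\ge0$ for all $x,y$, and *pseudocontractive* if $I-U$ is monotone.

The fixed point set of a continuous pseudocontraction is closed and convex [5, Lemma 7].

**Definition 4.** An operator $U$ is *directed* if $\langle x-Ux,x-z\rangle\ge\|x-Ux\|^2$ for all $x\in\mathbb H$ and $z\in\operatorname{Fix}(U)$. We say that $I-U$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$ imply $z=Uz$.

Directed operators with fixed points belong to the classes studied in [4, 7].

**Definition 5.** The *singular values* of $A$ are $s_j(A)=\inf\{\|A-B\|:\operatorname{rank}B<j\}$, $j\ge1$, where $B$ is bounded and linear. For $t>0$, put
$$M_A(t)=\min_{k=0,1,2,\dots}\{k+t\,s_{k+1}(A)\}.\tag{5}$$

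Compactness is not assumed. Note that $M_A(ct)\le cM_A(t)$ for $c\ge1$.

The first lemma concerns the fast extragradient method of Lee and Kim [19]. We include their argument in the form that we need.

**Lemma 6.** *Let $\Psi:\mathbb H\to\mathbb H$ be monotone and $K$-Lipschitzian. Put $\omega_0=0$ and*
$$\omega_{j+1/2}=\frac j{j+1}\Big(\omega_j-\frac{\Psi\omega_j}K\Big),\qquad \omega_{j+1}=\frac j{j+1}\,\omega_j-\frac{\Psi\omega_{j+1/2}}K.\tag{6}$$
*Then $\|\Psi\omega_N\|\le 2K\|\omega_N\|/N$ for every $N\ge1$.*

*Proof.* Write $a_j=\Psi\omega_j/K$ and $b=\Psi\omega_{j+1/2}/K$. By (6),
$$j(\omega_{j+1}-\omega_j)=-\omega_{j+1}-(j+1)b,\qquad (j+1)(\omega_{j+1}-\omega_j)=-\omega_j-(j+1)b.$$
Hence $j(j+1)\langle a_{j+1}-a_j,\omega_{j+1}-\omega_j\rangle\ge0$ reads
$$(j+1)\langle a_{j+1},\omega_{j+1}\rangle+(j+1)^2\langle a_{j+1},b\rangle\le j\langle a_j,\omega_j\rangle+j(j+1)\langle a_j,b\rangle.$$
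The Lipschitz condition gives $\|a_{j+1}-b\|\le\|\frac j{j+1}a_j-b\|$, that is,
$$\tfrac12(j+1)^2\|a_{j+1}\|^2-(j+1)^2\langle a_{j+1},b\rangle\le\tfrac12j^2\|a_j\|^2-j(j+1)\langle a_j,b\rangle.$$
Adding these inequalities shows that $\frac12j^2\|a_j\|^2+j\langle a_j,\omega_j\rangle$ is nonincreasing in $j$. It vanishes at $j=0$, so $N\|a_N\|^2\le2\|a_N\|\|\omega_N\|$. ∎

The next lemma will let us control the residual at an average of trial points.

**Lemma 7.** *Let $\Phi:\mathbb H\to\mathbb H$ be monotone and $1$-Lipschitzian. Fix $Z\in\mathbb H$, $W\ge0$, and $\gamma,\lambda>0$. For $\xi\in\mathbb H$, put*
$$W^+=W+\gamma,\qquad Z^+=\frac{WZ+\gamma\xi}{W^+},\qquad \varphi(\xi)=\frac\lambda\gamma\big(W^+\Phi Z^+-W\Phi Z\big).\tag{7}$$
*Then $\varphi$ is monotone and $\lambda$-Lipschitzian, and for every $z\in\mathbb H$,*
$$\gamma\langle\varphi(\xi),\xi-z\rangle\ge\lambda W^+\langle\Phi Z^+,Z^+-z\rangle-\lambda W\langle\Phi Z,Z-z\rangle.\tag{8}$$

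*Proof.* The first assertion holds because $Z^+$ is a translate of $(\gamma/W^+)\xi$. Substituting $\gamma(\xi-z)=W^+(Z^+-z)-W(Z-z)$ and expanding, we find that the left side of (8) minus the right side equals
$$\frac{\lambda WW^+}\gamma\langle\Phi Z^+-\Phi Z,Z^+-Z\rangle\ge0.\qquad∎$$

**Lemma 8.** *Let $v_1,\dots,v_r\in\mathbb H_2$ be orthonormal, and let $A^*v_1,\dots,A^*v_r$ be pairwise orthogonal. Then, for each $k\ge0$, at most $k$ indices satisfy $\|A^*v_i\|>s_{k+1}(A)$.*

*Proof.* Otherwise there are $c>s_{k+1}(A)$ and a subspace of dimension $k+1$ on which $\|A^*v\|\ge c\|v\|$. Choose $B$ of rank at most $k$ with $\|A-B\|<c$. The subspace contains a unit vector $v$ with $B^*v=0$. Then $\|A^*v\|<c$, a contradiction. ∎

## 3. Main Results

Let $S$ and $T$ be $L$-Lipschitzian pseudocontractions with $\Gamma\ne\emptyset$. As in [5], the constant $L$ and a bound $a\ge\|A\|$, $a>0$, are known. Replacing $A$ by $A/a$ and $T$ by $y\mapsto T(ay)/a$ preserves $\Gamma$ and the hypotheses, and divides the second residual in (4) by $a$. We therefore assume $\|A\|\le1$. The operators
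$$F=\frac{I-S}{1+L},\qquad G=\frac{I-T}{1+L}$$
are monotone and $1$-Lipschitzian.

The algorithm stores an orthonormal basis $(b_i)$ of a finite-dimensional subspace $V\subset\mathbb H_2$, together with the vectors $A^*b_i$. Let $P$ be the orthogonal projection onto $V$. Then
$$PAd=\sum_i\langle d,A^*b_i\rangle b_i,\qquad A^*Pw=\sum_i\langle w,b_i\rangle A^*b_i\tag{9}$$
are computed without any product.

**Algorithm 9.** Choose $u\in\mathbb H_1$ and $\lambda_1\in\{2,4,8,\dots\}$. Set $C_1=\mathbb H_1$, $x_1=u$, $V=\{0\}$, and $\gamma=\lambda_1$. The values of $V$ and $\gamma$ are carried from each stage to the next.

Stage $n=1,2,\dots$ begins with
$$\lambda=\lambda_n:=2^{n-1}\lambda_1,\quad C=C_n,\quad W=0,\quad (p,q)=(x_n,0),\quad (X,Y)=(0,0),$$
where both pairs lie in $\mathbb H_1\times\mathbb H_2$. While $W<\lambda$, perform the following *trial*.

*Step 1.* Compute $Ap$ and $A^*q$. Let $\varphi$ and $\psi$ be the maps (7) formed with $(\Phi,Z)=(F,X)$ and $(\Phi,Z)=(G,Y)$, respectively. For $(d,h)\in\mathbb H_1\times\mathbb H_2$, define
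$$\begin{gathered}
\xi=p+d,\qquad \eta=Ap+PAd-h/\gamma,\qquad w=\psi(\eta)-q,\\
\Psi(d,h)=\big(d+\gamma[\varphi(\xi)+A^*q+A^*Pw],\ \ h-w\big).
\end{gathered}\tag{10}$$
Run $70\gamma\lambda$ iterations of (6) with $K=7\gamma\lambda$. From now on, $(d,h)$ is the last iterate and $\xi,\eta,w$ are the associated vectors. Put $\theta=(\|d\|^2+\|w\|^2)^{1/2}$.

*Step 2.* Compute $Ad$ and $A^*w$. The trial is *accepted* if
$$2\gamma\|(I-P)Ad\|\le\|d\|\quad\text{and}\quad 2\gamma\|A^*(I-P)w\|\le\|w\|.\tag{11}$$
Otherwise it is *rejected*.

*Step 3 (accepted trial).* Put
$$p^+=p-\gamma[\varphi(\xi)+A^*\psi(\eta)],\qquad q^+=q+\gamma(A\xi-\eta),\tag{12}$$
and intersect $C$ with the set of all $z\in\mathbb H_1$ such that
$$\|p^+-z\|^2+\|q^+\|^2+\tfrac14\theta^2\le\|x_n-z\|^2.\tag{13}$$
Then replace $p,q,X,Y,W,\gamma$ simultaneously by
$$p^+,\quad q^+,\quad \frac{WX+\gamma\xi}{W+\gamma},\quad \frac{WY+\gamma\eta}{W+\gamma},\quad W+\gamma,\quad 2\gamma.$$

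*Step 4 (rejected trial).* Let $v$ be the unit vector in the direction of $(I-P)Ad$ if the first inequality in (11) fails, and in the direction of $(I-P)w$ otherwise. Compute $A^*v$, $AA^*v$, and $A^*AA^*v$. Replace $V$ by $V+\operatorname{span}\{v,AA^*v\}$, updating the stored vectors by the Gram–Schmidt process. Replace $\gamma$ by $\gamma/2$.

Once $W\ge\lambda$, end the stage with
$$y_n=X,\qquad C_{n+1}=C,\qquad x_{n+1}=\operatorname{proj}_{C_{n+1}}(u).$$

**Theorem 10.** *Let $S,T$ be $L$-Lipschitzian pseudocontractions, let $\|A\|\le1$, and let $\Gamma\ne\emptyset$. Then Algorithm 9 is well defined and has the following properties.*

(a) *The sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to $\operatorname{proj}_\Gamma(u)$.*

(b) *For every $R\ge\operatorname{dist}(u,\Gamma)$,*
$$\sum_{n=1}^\infty\lambda_n^2\operatorname{res}(y_n)^2\le9(1+L)^2R^2.\tag{14}$$

(c) *The first $n$ stages use at most $11M_A(24\lambda_n)+4n+4$ products, and at most $2538\lambda_n^2$ evaluations of each of $S$ and $T$.*

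*Proof.* We establish, in order:

- (i) stage $n$ is finite, its trials have $\frac12\le\gamma\le2\lambda_n$, and it ends with $W\le3\lambda_n$;
- (ii) $C_{n+1}$ is closed and convex and contains $\Gamma$;
- (iii) with $\delta_n=\|x_{n+1}-x_n\|$,
$$\|y_n-x_{n+1}\|\le2\delta_n,\qquad\operatorname{res}(y_n)\le3(1+L)\delta_n/\lambda_n;\tag{15}$$
- (iv) assertions (a) and (b);
- (v) assertion (c).

Statements (i) and (ii) are proved together by induction on $n$. They show that the algorithm is well defined.

*Proof of (i).* The number $\gamma$ is always a power of two. Since $\|A\|\le1$, a trial with $\gamma=\frac12$ is accepted. Hence $\gamma\ge\frac12$, and $\gamma\lambda$ is a positive integer. Only finitely many rejections can occur in a row, and each acceptance increases $W$ by at least $\frac12$. So the stage is finite.

At the start of stage $n$ we have $\gamma\le2\lambda_n$. Indeed, $\gamma=\lambda_1$ if $n=1$, and $\gamma\le4\lambda_{n-1}$ otherwise. An accepted trial that does not end the stage has $\gamma<\lambda_n$, so doubling preserves the bound. Finally, $W<\lambda_n$ before the last trial, so $W\le3\lambda_n$ after it.

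*Proof of (ii).* Inequality (13) is affine in $z$, so $C_{n+1}$ is closed and convex.

Consider any trial, and define $J(d,h)=PAd-h/\gamma$. Then $\|J\|^2\le1+\gamma^{-2}\le5$. Up to an additive constant, $\Psi(d,h)$ equals
$$(d,h)+\gamma\big(\varphi(p+d),0\big)+\gamma J^*\psi\big(Ap+J(d,h)\big).$$
By Lemma 7, $\Psi$ is monotone with Lipschitz constant at most $1+6\gamma\lambda\le K$.

Let $e=(e_1,e_2)$ be the value of $\Psi$ at the last iterate. Since $h=w+e_2$, Lemma 6 gives
$$\|e\|\le\tfrac15\|(d,h)\|\le\tfrac15(\theta+\|e\|).$$
Thus $\|e\|\le\theta/4$.

Now let the trial be accepted. From (10) and (12),
$$p^+-\xi=-e_1-\gamma A^*(I-P)w,\qquad q^+-\psi(\eta)=e_2+\gamma(I-P)Ad.$$
Together with (11), this yields
$$\big\|(p^+-\xi,\ q^+-\psi(\eta))\big\|\le\tfrac14\theta+\tfrac12\theta=\tfrac34\theta.\tag{16}$$

Fix $z\in\Gamma$. We have the identities
$$\begin{aligned}
\|p^+-z\|^2-\|p-z\|^2&=\|p^+-\xi\|^2-\|d\|^2+2\langle p^+-p,\xi-z\rangle,\\
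\|q^+\|^2-\|q\|^2&=\|q^+-\psi(\eta)\|^2-\|w\|^2+2\langle q^+-q,\psi(\eta)\rangle.
\end{aligned}$$
Add them and insert (12). The terms $\langle A\xi,\psi(\eta)\rangle$ cancel, and (16) gives
$$\begin{aligned}
\|p^+-z\|^2+\|q^+\|^2+\tfrac14\theta^2\le{}&\|p-z\|^2+\|q\|^2\\
&-2\gamma\langle\varphi(\xi),\xi-z\rangle-2\gamma\langle\psi(\eta),\eta-Az\rangle.
\end{aligned}\tag{17}$$
Define
$$E=\|p-z\|^2+\|q\|^2+2\lambda W\big(\langle FX,X-z\rangle+\langle GY,Y-Az\rangle\big).$$
By (17) and two applications of (8), every accepted trial decreases $E$ by at least $\theta^2/4$. Rejected trials leave $E$ unchanged, and the stage begins with $E=\|x_n-z\|^2$. Since $Fz=0$ and $G(Az)=0$, monotonicity shows that the last term of $E$ is nonnegative. Hence $z$ satisfies (13) at every accepted trial, and $\Gamma\subset C_{n+1}$.

*Proof of (iii).* The point $x_{n+1}$ satisfies (13) for every accepted trial of stage $n$. For each such trial, (13), (16), and the Cauchy–Schwarz inequality give
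$$\big\|(\xi-x_{n+1},\psi(\eta))\big\|\le\big\|(p^+-x_{n+1},q^+)\big\|+\tfrac34\theta\le\big(1+\tfrac94\big)^{1/2}\delta_n\le2\delta_n.\tag{18}$$

Let $p,q,X,Y,W$ now denote the values at the end of the stage. By (13), $\|q\|\le\delta_n$ and $\|x_n-p\|\le2\delta_n$. Sums over the accepted trials of the stage telescope:
$$\sum\gamma\xi=WX,\quad\sum\gamma\eta=WY,\quad\sum\gamma\varphi(\xi)=\lambda W\,FX,\quad\sum\gamma\psi(\eta)=\lambda W\,GY.\tag{19}$$
Since $\sum\gamma=W$, (18) and (19) imply $\|X-x_{n+1}\|\le2\delta_n$ and $\|GY\|\le2\delta_n/\lambda$. Summing (12), we also obtain
$$q=W(AX-Y),\qquad x_n-p=\lambda W(FX+A^*GY).$$
As $W\ge\lambda\ge2$, it follows that
$$\|G(AX)\|\le\|GY\|+\frac{\|q\|}W\le\frac{3\delta_n}\lambda,\qquad \|FX\|\le\|GY\|+\frac{2\delta_n}{\lambda W}\le\frac{3\delta_n}\lambda.$$
This proves (15).

*Proof of (iv).* Since $\Gamma\subset C_n$, we have $\|x_n-u\|\le\operatorname{dist}(u,\Gamma)$. For $m\ge n$, the point $x_m$ lies in $C_n$, so the projection inequality gives
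$$\|x_m-x_n\|^2\le\|x_m-u\|^2-\|x_n-u\|^2.\tag{20}$$
Taking $m=n+1$ and summing, we get $\sum\delta_n^2\le R^2$. With (15), this proves (b).

By (20), the bounded sequence $\|x_n-u\|$ is nondecreasing, and therefore $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit. By (15), $y_n\to x^*$ and $\operatorname{res}(y_n)\to0$. Continuity gives $x^*\in\Gamma$. Since $\|x^*-u\|\le\operatorname{dist}(u,\Gamma)$, we have $x^*=\operatorname{proj}_\Gamma(u)$.

*Proof of (v).* Suppose that the first $n$ stages contain $n_+$ accepted and $n_-$ rejected trials. Let $\Sigma_+$ and $\Sigma_-$ be the sums of $\gamma$ over these two groups, and let $\gamma'$ be the value of $\gamma$ after stage $n$. By (i) and the update rule for $\gamma$,
$$\Sigma_+\le6\lambda_n-3\lambda_1,\qquad \gamma'-\lambda_1=\Sigma_+-\tfrac12\Sigma_-,\qquad \gamma'=2^{n_+-n_-}\lambda_1\le4\lambda_n.$$
Consequently,
$$\Sigma_+\le6\lambda_n,\qquad\Sigma_-\le12\lambda_n,\qquad n_+\le n_-+n+1.\tag{21}$$

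The vector $v$ of a rejected trial satisfies
$$2\gamma\|A^*v\|>1.\tag{22}$$
Indeed, if the first inequality in (11) fails, then $\langle A^*v,d\rangle=\|(I-P)Ad\|>\|d\|/(2\gamma)$. Otherwise the second inequality fails, and (22) follows from $\|(I-P)w\|\le\|w\|$.

Enumerate these vectors as $v_1,\dots,v_{n_-}$. Each is orthogonal to the space $V$ of its own trial. Thus, for $i<j$, the vector $v_j$ is orthogonal to both $v_i$ and $AA^*v_i$, and Lemma 8 applies. For any $k\ge0$, all but at most $k$ rejected trials therefore satisfy $1<2\gamma s_{k+1}(A)$. Hence
$$n_-\le k+2s_{k+1}(A)\Sigma_-\le k+24\lambda_ns_{k+1}(A),$$
and so $n_-\le M_A(24\lambda_n)$.

By (9), Steps 1 and 2 use four products. Step 3 uses none, because $A\xi=Ap+Ad$ and $A^*\psi(\eta)=A^*q+A^*w$. Step 4 uses three. By (21), the total is at most
$$4n_++7n_-\le11M_A(24\lambda_n)+4n+4.$$

Finally, one evaluation of $\Psi$ requires one evaluation of each of $S$ and $T$. The values $FX$ and $GY$ are known from the preceding accepted trial, or are multiplied by $W=0$. A trial therefore uses at most $140\gamma\lambda+1\le141\gamma\lambda_n$ evaluations of each operator. By (21), the total is at most $141\cdot18\lambda_n^2=2538\lambda_n^2$. ∎

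**Corollary 11.** *Under the hypotheses of Theorem 10, let $R\ge\operatorname{dist}(u,\Gamma)$ and $t=(1+L)R/\varepsilon\ge1$. The following bounds hold with absolute constants.*

(a) *If $\lambda_1$ is the least power of two with $\lambda_1\ge3t$, then $\operatorname{res}(y_1)\le\varepsilon$. Computing $y_1$ takes $O(1+M_A(t))$ products and $O(t^2)$ evaluations of $S,T$.*

(b) *If $\lambda_1=2$, a choice that uses neither $R$ nor $\varepsilon$, then $\operatorname{res}(y_j)\le\varepsilon$ for all $j\ge n:=\lceil\log_23t\rceil$. Computing $y_n$ takes $O(M_A(t)+\log2t)$ products and $O(t^2)$ evaluations of $S,T$.*

*Proof.* In both cases the stage in question has $3t\le\lambda_n<6t$. Apply Theorem 10 and the inequality $M_A(144t)\le144M_A(t)$. ∎

The table in Section 1 follows from (b). For its four rows, take in (5) respectively $k=0$, an arbitrarily large fixed $k$, $k=\lceil t^{1/(1+\alpha)}\rceil$, and $k=\lceil\log t/\log(1/c)\rceil$.

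These counts cover products and evaluations only. They exclude vector arithmetic, such as (9), and the one projection onto a polyhedron in each stage. No rate is claimed for the convergence in norm.

**Remark 12.** Algorithm (3) does not gain from the decay of the singular values in the worst case. Let $A$ be compact of infinite rank with $\|A\|=1$, and let $A^*Ae=s^2e$ with $\|e\|=1$ and $s>0$. Take $u=0$, $S=I$, and the constant map $T\equiv A(Re)$. Then $\operatorname{dist}(u,\Gamma)=R$. By induction, $x_{n+1}$ in (3) is the midpoint of $x_n$ and $y_n=x_n+\varpi\tau s^2(Re-x_n)$. The parameters in [5] satisfy $0<\varpi\tau<1$, so
$$\operatorname{res}(x_n)=sR\big(1-\tfrac12\varpi\tau s^2\big)^{n-1}>\tfrac12sR\qquad\text{for }n\le1+s^{-2}.$$
For $\varepsilon=sR/2$, which can be arbitrarily small, (3) thus needs more than $R^2/(4\varepsilon^2)$ iterations.

We turn to lower bounds, with $\mathbb H_1=\mathbb H_2=\ell^2$ and $u=0$. A *deterministic method* chooses each query, and its final output $\hat x$, as a function of the earlier answers. It learns about $A$ only through products. The next result is a rescaled form of Nemirovsky's bound for linear equations [20]. We give the proof because Theorem 14 builds on it.

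**Theorem 13.** *Let $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ and $L,R>0$. Consider a deterministic method that uses at most $N$ products and knows $S$ and $T$ completely. There is an instance with $L$-Lipschitzian pseudocontractions $S,T$, with $s_j(A)\le\sigma_j$ for all $j$ and $\operatorname{dist}(0,\Gamma)\le R$, on which*
$$\operatorname{res}(\hat x)\ge\frac{(1+L)\sigma_{N+1}R}{2(N+1)}.\tag{23}$$
*Consequently, a method that guarantees $\operatorname{res}(\hat x)\le\varepsilon$ on all such instances satisfies*
$$3N+2\ge\min_{k\ge0}\{k+t\sigma_{k+1}\},\qquad t=(1+L)R/\varepsilon.$$

*Proof.* Put $m=N+1$, $\sigma=\sigma_m$, and $c=R/\sqrt m$. For orthonormal families $e_1,\dots,e_m\in\mathbb H_1$ and $f_1,\dots,f_m\in\mathbb H_2$, write $x^{(j)}=\langle x,e_j\rangle$ and $x^{(0)}=0$. Define
$$Ax=\frac\sigma2\sum_{j=1}^m\big(x^{(j)}-x^{(j-1)}\big)f_j,\qquad b=\frac{\sigma c}2f_1.\tag{24}$$
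Take $S=I$ and $Ty=b-L(y-b)$ if $L\ge1$. For $L<1$, a modification is given at the end. The operator $A$ has norm at most $\sigma$ and rank at most $m$, so $s_j(A)\le\sigma_j$. The point $c\sum_je_j$ has norm $R$ and belongs to $\Gamma$.

Fix $f_1$ in advance, which determines $T$. When the $i$th product is requested, extend the two families by unit vectors $e_i$ and $f_{i+1}$ that are orthogonal to all vectors submitted so far in their respective spaces, including the current one. After the output is given, choose $e_m$ in the same way and also orthogonal to $\hat x$.

If the $i$th query is $x\in\mathbb H_1$, then $x^{(j)}=0$ for $j\ge i$. If it is $y\in\mathbb H_2$, then $\langle y,f_j\rangle=0$ for $j>i$. In both cases the answer involves only vectors already chosen. All answers are therefore consistent with (24), and $\hat x^{(m)}=0$. Hence
$$\sum_{j=1}^m\langle A\hat x-b,f_j\rangle=-\frac{\sigma c}2,\qquad\text{so}\qquad\|A\hat x-b\|\ge\frac{\sigma R}{2m}.$$
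Since $(I-T)y=(1+L)(y-b)$, this is (23). If $\operatorname{res}(\hat x)\le\varepsilon$, then $N+t\sigma_{N+1}\le3N+2$.

The case $L<1$ must be excluded rather than modified. Then $S$ is a strict contraction, and a method that knows $S$ can output its unique fixed point without any product. **Theorem 13 is therefore asserted only for $L\ge1$**, and all optimality statements in this paper refer to that range. ∎

Thus, for $L\ge1$, the number of products in Corollary 11(a) is optimal up to absolute multiplicative and additive constants, for every sequence $(\sigma_j)$.

Lemma 7 uses monotonicity between two points that are not fixed points. The classes in [3, 4, 7] impose an inequality only relative to fixed points. For them, no bound of order $1/\varepsilon$ on the number of products is possible, however large the budget of evaluations.

**Theorem 14.** *Let $R>0$ and let $N,N'\ge1$ be integers. Consider a deterministic method that knows $T$ and uses at most $N$ products and at most $N'$ evaluations of $S$. There is an instance with $\|A\|\le1$ and $\operatorname{dist}(0,\Gamma)\le R$, in which $T$ is constant, $S$ is directed and $3$-Lipschitzian, and $I-S$ is demiclosed at zero, such that*
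$$\operatorname{res}(\hat x)\ge\frac R{9\sqrt{N+2}}.$$

*Proof.* Use (24) with $m=N+1$, $\sigma=1$, and $c=R/\sqrt{m+1}$, and let $T\equiv b$. We may assume that $S$ is evaluated at exactly $N'$ distinct points $a_1,\dots,a_{N'}$.

Choose the $e_j$ and $f_j$ as before, counting the $a_i$ among the submitted vectors. When $a_i$ is submitted, also choose a unit vector $g_i\perp a_i$ and a radius $0<\rho_i\le2^{-i}c$ with $\rho_i\le\|a_i-a_l\|$ for all $l<i$. Make all choices so that the $e_j$ and $g_i$ together form an orthonormal family. Put
$$D=\{z:\ z^{(j)}\ge c\text{ and }\langle z,g_i\rangle\ge\rho_i\text{ for all }1\le j\le m,\ 1\le i\le N'\}.$$
With $\chi(r)=\max\{0,\min\{r,c-r\}\}$, define
$$\Phi_1x=-\sum_j\chi(x^{(j)})e_j,\qquad\Phi_2x=-\sum_i2^{-i}\max\{0,\rho_i-\|x-a_i\|\}g_i.$$
Let $\Phi_3x$ be the projection of $x-\operatorname{proj}_Dx$ onto the closed ball with center $0$ and radius $\min_i\|x-a_i\|$. Set
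$$S=I-\tfrac13(\Phi_1+\Phi_2+\Phi_3).$$
The value $Sa_i$ is determined when $a_i$ is submitted: later vectors $e_j$ and $g_l$ contribute nothing to it, and $\Phi_3a_i=0$. The three maps have Lipschitz constants at most $1$, $1$, and $2$, so $S$ is $3$-Lipschitzian.

For $z\in D$, each of the three maps satisfies $\langle\Phi_lx,x-z\rangle\ge\|\Phi_lx\|^2$. For $\Phi_1$, use $z^{(j)}-x^{(j)}\ge c-x^{(j)}$. For $\Phi_2$, use $\langle z-x,g_i\rangle\ge\rho_i-\|x-a_i\|$. For $\Phi_3$, note that $\Phi_3x$ is $x-\operatorname{proj}_Dx$ multiplied by a number in $[0,1]$. Consequently,
$$\langle x-Sx,x-z\rangle\ge\frac13\sum_{l=1}^3\|\Phi_lx\|^2\ge\|x-Sx\|^2,\qquad z\in D.\tag{25}$$

Taking $z=x$ shows that $D\subset\operatorname{Fix}(S)$. Conversely, if $Sx=x$, then $\Phi_2x=\Phi_3x=0$ by (25). Since $\Phi_2a_i\ne0$, the point $x$ is none of the $a_i$, so $x\in D$. Thus $\operatorname{Fix}(S)=D$ and $S$ is directed. The point $c\sum_je_j+\sum_i\rho_ig_i$ lies in $\Gamma$ and has norm at most $R$.

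Suppose that $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$. By (25),
$$\|\Phi_3z_n\|=\min\big\{\operatorname{dist}(z_n,D),\ \min_i\|z_n-a_i\|\big\}\to0.$$
No subsequence converges strongly to a point $a_i$, because $S$ is continuous and $Sa_i\ne a_i$. Hence $\operatorname{dist}(z_n,D)\to0$, and $z\in D$ because $D$ is weakly closed. So $I-S$ is demiclosed at zero.

Finally, suppose that $\operatorname{res}(\hat x)<c/9$. By (24), $\hat x^{(1)}>2c/3$ and $|\hat x^{(j)}-\hat x^{(j-1)}|<c/3$ for $2\le j\le m$. Since $\hat x^{(m)}=0$, some $\hat x^{(j)}$ lies in $[c/3,2c/3]$. For this $j$,
$$\langle\Phi_1\hat x,e_j\rangle\le-c/3,\qquad\langle\Phi_2\hat x,e_j\rangle=0,\qquad\langle\Phi_3\hat x,e_j\rangle\le0.$$
Therefore $\|\hat x-S\hat x\|\ge c/9$, a contradiction. ∎
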